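\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{\LARGE \bf A Short Proof of Superlinear Convergence for\\ Distributed Optimization Based on Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this paper, a short proof is given of the superlinear convergence of DOCMC and DOAOC, two distributed optimization algorithms that Guo, Sun, Xu, Zhang and Zhang derived from optimal control. Each update is a Newton step shared by all agents plus a truncation error. On a trajectory tending to the optimum, the disagreement is therefore bounded by the future truncation errors. This observation handles both algorithms without differentiating the iteration map. Every such trajectory is shown to converge superlinearly under the original assumptions. The original rate inequalities are proved when the Hessians are H\"older continuous at the optimum and, for DOAOC, the contraction factor is nonzero. Examples show that the original theorems are false if read literally, and that none of these provisos can be deleted.
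\end{abstract}

\section{INTRODUCTION}
Distributed optimization asks a network of agents to minimize a sum of functions, each of which is known to one agent only. The subgradient method of \cite{Nedic} combines local descent with averaging among neighbors. Faster convergence can be obtained from second-order information, as in the Newton-type methods of \cite{Varagnolo,ZYB}.

Another approach regards the update as the input of an optimal control problem \cite{ZWXG}. It leads to iterations whose $k$th step contains an inner loop of length $k$ \cite{WXGZ}. Guo, Sun, Xu, Zhang and Zhang \cite{Guo} extended this approach to multi-agent systems, obtaining one algorithm with a central computing node (DOCMC) and one without (DOAOC). Their main results, Theorems 1 and 2 of \cite{Guo}, assert that a convergent trajectory converges superlinearly, with a geometric bound on the ratio of successive errors. The argument, like that of the preprint \cite{WXGZ}, sums the inner loop in closed form, differentiates the resulting map and replaces it by its linearization. This leaves two gaps. The remainder is discarded, although it must be compared with a term that tends to zero geometrically. Also, the Jacobian of the average gradient is identified with the average Hessian, which is correct only in consensus directions.

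More is known in the centralized case. In \cite[Theorem 2]{XLZZF}, the remainder is retained and superlinear convergence is concluded without a geometric bound. Li, Ni and Zhang \cite{LNZ} identify the inner loop as a Richardson iteration for the Newton equation, and prove local superlinear convergence for locally Lipschitz Hessians. This viewpoint goes back to Newton-iterative and inexact Newton methods \cite{OR,Sherman,DES}. These results do not apply directly to \cite{Guo}, where the average gradient has a singular Jacobian and its zeros are not isolated.

Starting from the same viewpoint, we add one step: the disagreement is summed backward from infinity, as in the Lyapunov--Perron method \cite{Perron}. One argument then covers both algorithms. It uses no derivative of the iteration map, no consensus theorem and no lemma of \cite{Guo}. Since the statements in \cite{Guo} are false if read literally, we specify what is proved.
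\begin{itemize}
\item The hypothesis of convergence is read as convergence to the optimum, which is how the proofs in \cite{Guo} use it. Superlinear convergence then holds with no further assumption.
\item The rate inequalities hold exactly as printed if the Hessians are H\"older continuous at the optimum and, for DOAOC, the contraction factor is nonzero. For DOCMC, we also give a necessary and sufficient condition.
\item Deleting any one of these three provisos admits a counterexample.
\end{itemize}

Section II states the problem. Section III rewrites the algorithms as truncated Newton iterations, and Section IV proves the theorems. The counterexamples are in Section V, and Section VI concludes.

{\bf Notation}: $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $\rho(\cdot)$ is the spectral radius, $\otimes$ is the Kronecker product, and $\mathbf 1\in\mathbb R^n$ is the vector of ones. We write $u_k=O(v_k)$ if $\|u_k\|\le Cv_k$ for all large $k$, and $u_k=o(v_k)$ if this is true for every $C>0$. Constants may depend on the trajectory, but not on $k$.

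\section{PROBLEM FORMULATION}
\subsection{Distributed optimization}
Each of $n\ge2$ agents holds a function $f_i:\mathbb R^p\to\mathbb R$, and the common goal is to minimize $\sum_{i=1}^nf_i(y)$. The following is Assumption 2 of \cite{Guo}.

\begin{assumption}\label{A1}
Each $f_i$ is of class $C^2$, and $m_1I\preceq\nabla^2f_i(y)\preceq m_2I$ for all $y$, where $0<m_1\le m_2<\infty$.
\end{assumption}

Let $y^*$ be the unique minimizer, so that $\sum_i\nabla f_i(y^*)=0$. Stack the states $x_i(k)\in\mathbb R^p$ into $x(k)$, and put
\begin{equation*}
x^*=\mathbf 1\otimes y^*,\qquad a_k=\|x(k)-x^*\|.
\end{equation*}
The average gradient and average Hessian are
\begin{align*}
\bar g(k)&=\frac1n\sum_{j=1}^n\nabla f_j(x_j(k)),& g(k)&=\mathbf 1\otimes\bar g(k),\\
\bar h(k)&=\frac1n\sum_{j=1}^n\nabla^2f_j(x_j(k)),& h(k)&=I\otimes\bar h(k).
\end{align*}
Thus $m_1I\preceq h(k)\preceq m_2I$. The value of $h(k)$ at $x^*$ is denoted by $h^*$.

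For every pair of agents, let $e_{ij}(k)=x_i(k)-x_j(k)$. The vector $e(k)=Bx(k)$ stacks these differences over the edges of the communication graph. On a connected graph, $x^*$ is the only point at which $g$ and $e$ both vanish, so it is the point called $x^*$ in the proofs of \cite{Guo}.

\subsection{The algorithms and the claimed rates}
Let $R\succ0$ be the control weight, let $P\succeq0$, and put $\Gamma_P=R+B^TPB\succ0$. In \cite{Guo}, $P$ is a stationary solution of a Riccati equation, but our proofs do not need this. The two algorithms, (19) and (22) of \cite{Guo}, have the common form
\begin{equation}\label{alg}
\begin{split}
x(k+1)&=x(k)+d_k,\\
d_l&=-K_kg(k)+T_kd_{l-1},\quad l=1,\dots,k,\\
d_0&=-K_k\big(g(k)+B^TPe(k)\big),
\end{split}
\end{equation}
where the inner loop restarts at each $k$, $T_k=I-K_kh(k)$, and
\begin{equation*}
K_k=\begin{cases}(\Gamma_P+h(k))^{-1}&\text{for DOCMC},\\ \eta I,\quad \eta>0,&\text{for DOAOC}.\end{cases}
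\end{equation*}
For DOCMC, this gives $T_k=(\Gamma_P+h(k))^{-1}\Gamma_P$. Denote
\begin{equation*}
\rho_k=\rho(T_k),\qquad c=\|I-\eta h^*\|.
\end{equation*}

Under Assumption \ref{A1}, Theorems 1 and 2 of \cite{Guo} assert that a convergent trajectory converges superlinearly, and that there are $r_1,r_2>0$ with
\begin{align}
a_{k+1}&\le r_1\rho_k^{k+1}a_k&&\text{for DOCMC},\label{rate1}\\
a_{k+1}&\le r_2c^ka_k&&\text{for DOAOC},\label{rate2}
\end{align}
where $\eta<1$ and $c<1$ are assumed in the second case.

\emph{Problem:} Prove that $a_{k+1}=o(a_k)$ whenever $x(k)\to x^*$, and establish \eqref{rate1} and \eqref{rate2}.

\section{THE ALGORITHMS AS TRUNCATED NEWTON ITERATIONS}
In this section, the update is split into a Newton step and a truncation error. The splitting is the classical one for Newton-iterative methods \cite{OR,Sherman}. Its centralized form appears in \cite{WXGZ,LNZ}, and for DOCMC it is equivalent to (24) of \cite{Guo}.

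\begin{lemma}\label{L1}
Under Assumption \ref{A1}, both algorithms satisfy
\begin{equation}\label{split}
x(k+1)=x(k)-h(k)^{-1}g(k)+w(k)
\end{equation}
with $w(k)=O(\rho_k^ka_k)$. For DOCMC, all $\rho_k$ lie in a fixed compact subinterval of $(0,1)$.
\end{lemma}

\begin{proof}
The inner loop of \eqref{alg} is affine, with linear part $T_k$ and fixed point $-h(k)^{-1}g(k)$. Hence \eqref{split} holds with
\begin{equation*}
w(k)=T_k^k\big(d_0+h(k)^{-1}g(k)\big).
\end{equation*}
The bracket is $O(a_k)$, because $g$ and $e$ are Lipschitz functions of $x$ vanishing at $x^*$, while $K_k$ and $h(k)^{-1}$ are bounded.

For DOAOC, $T_k$ is symmetric, so $\|T_k^k\|=\rho_k^k$. For DOCMC, the matrix
\begin{equation*}
\Gamma_P^{1/2}T_k\Gamma_P^{-1/2}=\big(I+\Gamma_P^{-1/2}h(k)\Gamma_P^{-1/2}\big)^{-1}
\end{equation*}
is symmetric, so $T_k^k=O(\rho_k^k)$. Its eigenvalues stay in a compact subinterval of $(0,1)$, since $m_1I\preceq h(k)\preceq m_2I$.
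\end{proof}

\begin{remark}
The Jacobian of $g$ at $x^*$ has $(i,j)$ block $\frac1n\nabla^2f_j(y^*)$. Its rank is $p$, whereas $h^*$ has rank $np$. Thus $-h(k)^{-1}g(k)$ is a true Newton step only when the agents agree. It moves all agents by the same vector and never reduces their disagreement. Nor can agreement be assumed, since DOCMC need not preserve it when the agents have different control weights.
\end{remark}

\section{CONVERGENCE ANALYSIS}
In this section, both theorems are derived from Lemma \ref{L1}. The next condition, customary for Newton's method \cite{Keller}, is used only for the rate inequalities. It holds, for instance, if the Hessians are locally Lipschitz.

\begin{assumption}\label{A2}
There are $L,\alpha>0$ such that $\|\nabla^2f_i(y)-\nabla^2f_i(y^*)\|\le L\|y-y^*\|^\alpha$ for all $i$ and all $y$ near $y^*$.
\end{assumption}

With $v_j=x_j(k)-y^*$, define the Taylor remainder
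\begin{equation}\label{tau}
\tau(k)=\frac1n\sum_{j=1}^n\nabla^2f_j(x_j(k))v_j-\bar g(k).
\end{equation}
Since $\sum_j\nabla f_j(y^*)=0$, it is the average over $j$ of
\begin{equation*}
\int_0^1\big[\nabla^2f_j(y^*+v_j)-\nabla^2f_j(y^*+tv_j)\big]v_j\,dt.
\end{equation*}
If $x(k)\to x^*$, it follows that $\tau(k)=o(a_k)$ by continuity of the Hessians, and that $\tau(k)=O(a_k^{1+\alpha})$ under Assumption \ref{A2}.

We can now treat DOCMC.

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold, and let $\{x(k)\}$ be a DOCMC trajectory converging to $x^*$. Then:
\begin{itemize}
\item[(i)] the convergence is superlinear, i.e., $a_{k+1}=o(a_k)$;
\item[(ii)] inequality \eqref{rate1} holds for some $r_1>0$ and all $k\ge0$ if and only if $\tau(k)=O(\rho_k^ka_k)$;
\item[(iii)] in particular, \eqref{rate1} holds under Assumption \ref{A2}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{L1}, $\sum_k\rho_k^k<\infty$. Let $w_i(k)$ be the $i$th block of $w(k)$. The Newton step in \eqref{split} is common to all agents, so
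\begin{equation*}
e_{ij}(k+1)-e_{ij}(k)=w_i(k)-w_j(k).
\end{equation*}
Since $e_{ij}(k)\to0$, summing from $k$ to infinity gives
\begin{equation}\label{tail}
\|e_{ij}(k)\|\le2\sum_{l\ge k}\|w(l)\|.
\end{equation}
Next, subtract $y^*$ from the $i$th block of \eqref{split}, multiply by $\bar h(k)$, and use $x_i(k)-y^*=v_j+e_{ij}(k)$. By \eqref{tau} and \eqref{tail},
\begin{align}
&\bar h(k)\big(x_i(k+1)-y^*\big)\notag\\
&\quad=\tau(k)+\frac1n\sum_{j=1}^n\nabla^2f_j(x_j(k))e_{ij}(k)+\bar h(k)w_i(k)\notag\\
&\quad=\tau(k)+O\Big(\sum_{l\ge k}\rho_l^la_l\Big).\label{key}
\end{align}

Put $s_k=\sup_{l\ge k}a_l$. Both terms in the last line of \eqref{key} are $o(s_k)$, and $\bar h(k)\succeq m_1I$, so $a_{k+1}=o(s_k)$. For large $k$ and all $l\ge k$, we thus have $a_{l+1}\le s_l/2\le s_k/2$, that is, $s_{k+1}\le s_k/2$. Since $s_k=\max\{a_k,s_{k+1}\}$, this forces $s_k=a_k$ for all large $k$. Hence $a_{k+1}=o(a_k)$.

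(ii) The terms with $l>k$ in \eqref{key} add up to $o(s_{k+1})=o(a_{k+1})$. Therefore
\begin{equation}\label{final}
\begin{split}
&h(k)\big(x(k+1)-x^*\big)\\
&\quad=\mathbf 1\otimes\tau(k)+O(\rho_k^ka_k)+o(a_{k+1}).
\end{split}
\end{equation}
The norm of the left side lies between $m_1a_{k+1}$ and $m_2a_{k+1}$. So $a_{k+1}=O(\rho_k^ka_k)$ if and only if $\tau(k)=O(\rho_k^ka_k)$. The former estimate is equivalent to \eqref{rate1}. Indeed, $\rho_k$ is bounded away from $0$, and finitely many initial indices are covered by enlarging $r_1$, because $a_k=0$ implies $a_{k+1}=0$.

(iii) By (i), $a_k^\alpha=O(\theta^k)$ for every $\theta>0$. Taking $\theta=\inf_k\rho_k$ gives $\tau(k)=O(a_k^{1+\alpha})=O(\rho_k^ka_k)$, and (ii) applies.
\end{proof}

The same estimate settles DOAOC, and the restriction $\eta<1$ is not needed.

\begin{theorem}\label{T2}
Let Assumption \ref{A1} hold, let $c<1$, and let $\{x(k)\}$ be a DOAOC trajectory converging to $x^*$. Then $a_{k+1}=o(a_k)$. If also $c>0$ and Assumption \ref{A2} holds, then \eqref{rate2} holds for some $r_2>0$ and all $k\ge0$.
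\end{theorem}

\begin{proof}
Here $\rho_k=\|I-\eta h(k)\|\to c<1$, so $\sum_k\rho_k^k<\infty$. No other property of $\rho_k$ was used to derive (i) and \eqref{final}, so both remain valid.

Under the additional hypotheses, $a_k^\alpha$ decays faster than every geometric sequence. Hence $\tau(k)=O(c^ka_k)$ and
\begin{equation*}
|\rho_k-c|\le\eta\|h(k)-h^*\|=O(a_k^\alpha)=O(1/k).
\end{equation*}
It follows that $\rho_k^k=c^k(1+O(1/k))^k=O(c^k)$. Now \eqref{final} gives $a_{k+1}=O(c^ka_k)$, and the initial indices are covered as before.
\end{proof}

\begin{remark}
Inequality \eqref{rate1} itself forces $x(k)\to x^*$, since $\rho_k^{k+1}\to0$. Theorem \ref{T1}(ii) therefore identifies all the trajectories on which \eqref{rate1} is true. As in Theorems 1 and 2 of \cite{Guo}, convergence is a hypothesis. No global convergence is claimed here.
\end{remark}

\section{COUNTEREXAMPLES}
In this section, we show that none of the three provisos can be deleted. Take $n=2$, $p=1$, the edges $(1,2)$ and $(2,1)$, $R=I$ and $P=\mathrm{diag}\{1,0\}$. With $b=[1,-1]^T$, one has $B^TPB=bb^T$, $\Gamma_P\mathbf 1=\mathbf 1$ and $\Gamma_Pb=3b$. This $P$ is the constant solution of the Riccati equation (11) of \cite{Guo} for the admissible weights $H=P$ and
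\begin{equation*}
Q=PB\Gamma_P^{-1}B^TP=\mathrm{diag}\{2/3,0\}.
\end{equation*}

In each example, $f_1=f_2=\phi$ with $\phi'(0)=0$, so $x^*=0$. If $x(0)=t_0\mathbf 1$, then \eqref{alg} gives $x(k)=t_k\mathbf 1$ with
\begin{equation}\label{scalar}
t_{k+1}=t_k-(1-\theta_k^{k+1})\frac{\phi'(t_k)}{\phi''(t_k)},
\end{equation}
where $\theta_k=1/(1+\phi''(t_k))$ for DOCMC and $\theta_k=1-\eta\phi''(t_k)$ for DOAOC.

\begin{example}[The limit need not be $x^*$]
Let $\phi(t)=t^2/2$, $\eta=1/4$ and $x(0)=b$. On multiples of $b$ one has $g=0$, and both algorithms satisfy $K_kb=b/4$ and $T_kb=3b/4$. Hence
\begin{equation*}
x(k+1)=\big(1-\tfrac12(\tfrac34)^k\big)x(k).
\end{equation*}
The product of these factors converges to some $\beta>0$. Thus $x(k)\to\beta b\ne x^*$, and \eqref{rate1} and \eqref{rate2} fail. Measuring the error from the actual limit does not help, since $\|x(k)-\beta b\|\sim2\beta(3/4)^k\|b\|$ decays only linearly.
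\end{example}

\begin{example}[Continuous Hessians do not suffice]
We use a logarithmic perturbation of the kind familiar from the theory of Newton's method. For $0<|t|\le1$, put $\ell=1+\ln(1/|t|)$ and
\begin{equation*}
\phi'(t)=t(1+\ell^{-1}),\qquad\phi''(t)=1+\ell^{-1}+\ell^{-2}.
\end{equation*}
Set $\phi''(0)=1$, and $\phi''(t)=3$ for $|t|>1$. Assumption \ref{A1} holds with $m_1=1$ and $m_2=3$.

Let $\eta=1/4$ and $t_0=1$. Then $c=3/4$, and $\theta_k\in[1/4,3/4]$ for both algorithms. Writing $\ell_k$ for the value of $\ell$ at $t_k$, we obtain from \eqref{scalar}, by induction,
\begin{equation*}
0<\frac{t_k}{\ell_k^2+\ell_k+1}=t_k-\frac{\phi'(t_k)}{\phi''(t_k)}\le t_{k+1}\le\frac{11}{12}t_k.
\end{equation*}
The upper bound shows that $x(k)\to x^*$. The lower bound and $\ln(1+u)\le\sqrt u$ give
\begin{equation*}
\ell_{k+1}\le\ell_k+2\ln(1+\ell_k)\le\big(\sqrt{\ell_k}+1\big)^2.
\end{equation*}
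Hence $\ell_k\le(k+1)^2$, and $a_{k+1}/a_k\ge\frac13(k+1)^{-4}$. This ratio does not decay geometrically, so \eqref{rate1} and \eqref{rate2} fail.
\end{example}

\begin{example}[The case $c=0$]
Let $\phi''(t)=2+2t$ for $|t|\le1/4$, extended continuously by constants. Both assumptions hold. Run DOAOC with $\eta=1/2$ and $t_0=1/4$, so that $c=0$. As long as $|t_k|\le1/4$, \eqref{scalar} reads
\begin{equation*}
t_{k+1}=t_k^2\,\frac{1-(-t_k)^k(2+t_k)}{2+2t_k},
\end{equation*}
which gives $|t_{k+1}|\le\frac{13}{24}|t_k|$. Thus $x(k)\to x^*$. However, $t_1=-1/32$ and $t_2=t_1^2(1+t_1)/2\ne0$, whereas \eqref{rate2} with $k=1$ requires $t_2=0$.
\end{example}

\section{CONCLUSIONS}
This paper has derived the superlinear convergence of DOCMC and DOAOC from one estimate, which bounds the present disagreement by the future truncation errors. The argument applies, under the original assumptions, to every trajectory that tends to the optimum. The rate inequalities of \cite{Guo} have been recovered for H\"older continuous Hessians, with $c>0$ in the case of DOAOC, and have been shown to fail without these conditions.

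\end{document}
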